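# Benign overfitting of fully connected deep nets in Sobolev norms: two hidden layers versus three

Claude

*Autonomous unpublished manuscript*

**Abstract.** Deep networks can fit noisy labels and still remain close to the regression function. Caron and Chrétien [2021] studied this phenomenon for Sobolev maps. For separated samples, they obtained a network that lies near the set of empirical risk minimisers and has a small $L^2$ error. We ask how many neurons a ReLU network with unrestricted weights needs in order to be an exact minimiser with a small error in $W^{s,p}$, where $0\le s\le1$, $sp<d$ and the dimension $d$ is fixed. With three or more hidden layers, fitting $n$ distinct points costs $O(\sqrt n)$ additional neurons and an arbitrarily small loss of accuracy. Two hidden layers behave differently. For inputs with a bounded density, sub-Gaussian noise with a density, $2\le p\le d$ and $s>1/2$, we bound the error caused by the noise from above and below. The bounds agree up to a factor $n^{o(1)}$ for networks with $n^\gamma$ neurons, $2d/(2d+p)<\gamma<1$. In this setting they determine the exponent of the number of neurons needed for consistency, unless $1<d-sp<2$. For $W^{1,2}$ in dimension three, this number is $n^{3/4+o(1)}$ with two hidden layers and of order $\sqrt n$ with three.

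## 1 Introduction

This paper studies the size of deep networks that overfit benignly. A standard explanation of benign overfitting splits the fitted function into a regular part, which follows the signal, and narrow spikes, which absorb the noise. If the error is measured in $L^2$, the spikes only need a support of small volume. If derivatives are measured too, their shape matters, and the network has to spend neurons on it. We quantify this cost and show that it depends on the depth.

We first fix the model and review earlier work.

### 1.1 Statistical setup

#### 1.1.1 The observation model

Let $\mathcal D=(0,1)^d$. We observe

$$Y_i=f^*(X_i)+\varepsilon_i,\qquad X_i\in\mathcal D,\quad i=1,\dots,n .$$

Throughout, $1\le p<\infty$, $0\le s\le1$, $sp<d$, and $f^*$ is a fixed function in $W^{s,p}(\mathcal D)$. The norm of this space is written $\|\cdot\|_{s,p}$. The corresponding seminorm on a set $U$ is $[f]_U=\|\nabla f\|_{L^p(U)}$ when $s=1$. When $0<s<1$ it is given by

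$$[f]_U^p=\int_U\int_U\frac{|f(x)-f(x')|^p}{|x-x'|^{d+sp}}\,dx\,dx' .$$

#### 1.1.2 Empirical risk minimisation

Let $\varrho(t)=\max(t,0)$. We write $\mathcal F_{L,N}$ for the functions computed by fully connected networks with activation $\varrho$, $L$ hidden layers and at most $N$ hidden neurons in total. The weights are arbitrary. The empirical risk is

$$\hat R_n(f)=\frac1{2n}\sum_{i=1}^n(Y_i-f(X_i))^2 .$$

We compare the approximation error with the error of the best network of zero empirical risk:

$$a_L(N)=\inf_{f\in\mathcal F_{L,N}}\|f-f^*\|_{s,p},\qquad e_L(N)=\inf_{f\in\mathcal F_{L,N},\ \hat R_n(f)=0}\|f-f^*\|_{s,p}.$$

By convention, $\inf\emptyset=\infty$.

### 1.2 Generalisation of interpolating networks

Our starting point is Theorem 2 of Caron and Chrétien [2021]. It assumes that $f^*$ lies in a ball of $W^{k,p}$, that the samples are $cn^{-1/\nu}$-separated, and a condition linking these parameters. It provides a network with $O(\log(1/\rho))$ layers and $O(\rho^{-d/(k-s)}\log(1/\rho))$ neurons whose $L^2$ error is at most $\rho+O(n^{1-d/(2\nu)})$. This network is close in $W^{s,2}$ to the empirical risk minimisers over a Sobolev class. It need not interpolate, and for $s<d/2$ such closeness does not control its training error.

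Exact minimisers with good $L^2$ rates were constructed by Mücke and Steinwart [2019] and Lin et al. [2021]. Both add spikes to a good estimator and use a number of neurons at least proportional to $n$. Haas et al. [2023] develop the same idea for kernels and wide networks. In a range of smoothness above $d/p$, Karhadkar et al. [2026] show that interpolants of nearly minimal Sobolev norm overfit harmfully.

If nothing is required away from the sample, two hidden layers and $O(\sqrt n)$ neurons suffice to memorise real labels (Yun et al. [2019]; see also Yang and Yang [2026]). The laws of robustness of Bubeck et al. [2020], Bubeck and Sellke [2021] and Shmalo [2026] relate the size of an interpolant to its Lipschitz constant.

The link between depth and localisation goes back to Chui et al. [1994]. Safran [2026] separates all adjacent depths exponentially, using specially built targets in growing dimension. The separation proved here is polynomial. It occurs in fixed dimension and for every $f^*$, because it is caused by the noise.

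### 1.3 Distribution of the samples

Our upper bound for three or more hidden layers only needs distinct inputs. Neither their separation nor their intrinsic dimension $\nu$ enters it. The probabilistic statements use the following assumption.

**Assumption 1** *The $X_i$ are i.i.d. with a bounded density on $\mathcal D$. The $\varepsilon_i$ are i.i.d., independent of the inputs, centred and sub-Gaussian, and they have a density.*

## 2 Main results

### 2.1 A general interpolation bound

We begin with a deterministic statement. It combines the spike idea with a representation of univariate splines due to Daubechies et al. [2022].

**Theorem 1** *There is a constant $C=C(d)$ with the following property. Let $x_1,\dots,x_n\in\mathcal D$ be distinct, let $y_1,\dots,y_n\in\mathbb R$ and let $\eta>0$. Then some $f\in\mathcal F_{2,Cn}\cap\mathcal F_{3,C\sqrt n}$ satisfies $f(x_i)=y_i$ for all $i$, has $\|f\|_{s,p}\le\eta$, and vanishes on $\mathcal D$ outside the balls $B(x_i,\eta)$.*

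*If $sp<1$, the first two properties can also be obtained in $\mathcal F_{2,C\sqrt n}$.*

### 2.2 Application to deep neural networks

#### 2.2.1 Main result

**Theorem 2**

*(i) If the $X_i$ are distinct, then, with $C=C(d)$,*

$$e_L(N+C\sqrt n+2L)\le a_L(N)\quad\text{for }L\ge3,\qquad e_2(N+Cn)\le a_2(N).\tag{1}$$

*Under Assumption 1, almost surely, no network of any depth with fewer than $\sqrt n-d-1$ hidden neurons has zero empirical risk.*

*(ii) Let Assumption 1 hold, and suppose also that $2\le p\le d$ and $s>1/2$. Fix $\gamma\in(1/2,1)$ and $\delta>0$, and set*

$$N=n^\gamma,\qquad \Lambda=N\Big(\frac{N^2}{n}\Big)^{p/(2d-p)},\qquad \bar\Lambda=\max\big\{\Lambda,\ N^{1+p/(2d)}\big\}.$$

*With probability tending to one as $n\to\infty$,*

$$e_2(N)\ge\max\big\{a_2(N),\ n^{1/p-\delta}\,\bar\Lambda^{\,s-d/p}\big\}.\tag{2}$$

*If $\gamma>2/(d+1)$, which is automatic for $d\ge3$, then with probability tending to one,*

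$$e_2(N)\le a_2(N/2)+n^{1/p+\delta}\,\Lambda^{s-d/p}.\tag{3}$$

*Moreover, $\bar\Lambda=\Lambda$ whenever $\gamma\ge 2d/(2d+p)$.*

To compare (i) with Caron and Chrétien [2021], let $f^*$ lie in a ball of $W^{k,p}(\mathcal D)$, with $k\ge2$ an integer, and let $0<\rho<1/2$. Gühring et al. [2020] approximate $f^*$ within $\rho$ in $W^{s,p}$ using $O(\log(1/\rho))$ layers and $O(\rho^{-d/(k-s)}\log(1/\rho))$ neurons. Their networks have skip connections, whose removal costs one more logarithmic factor. By (1), adding $O(\sqrt n+\log(1/\rho))$ neurons gives an exact minimiser $\hat f$ with

$$\|\hat f-f^*\|_{s,p}\le2\rho .$$

The noise term and the separation condition disappear, and the error is controlled in a Sobolev norm. The term $\sqrt n$ is necessary for an exact fit. Theorem 1 applies to arbitrary residuals, so the approximant can also be replaced by any network estimator computed from the data.

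Part (ii) is the main contribution. In the proof, $1/\Lambda$ is the width of the spikes. The first layer localises a typical sample point to within $1/N$. The second layer can then pass about $N^2/n$ kinks through that point, which narrows the spike by the remaining factor.

#### 2.2.2 The number of neurons needed for consistency

Let $\gamma_L$ be the infimum of the exponents $\gamma$ for which $e_L(n^\gamma)\to0$ in probability.

**Corollary 1** *Let Assumption 1 hold, with $2\le p\le d$, $1/2<s\le1$ and $\theta:=d-sp>0$. Put*

$$\gamma^*=\frac{p+(2d-p)/\theta}{2d+p}.$$

*Then $\gamma_L=1/2$ for every $L\ge3$, whereas*

$$\gamma_2=\begin{cases}\min\{1,\gamma^*\}&\text{if }\theta\le1,\\ 1/2&\text{if }\theta\ge2.\end{cases}$$

*For $1<\theta<2$, we have $\max\{\frac12,\frac{2d}{(2d+p)\theta}\}\le\gamma_2\le\gamma^*$.*

In $W^{1,2}$ this gives $\gamma_2=3/4$ for $d=3$ and $\gamma_2=1/2$ for $d\ge4$. In $W^{1,d-1}$ it gives $\gamma_2=2d/(3d-1)>2/3$ for every $d\ge3$. By the last assertion of Theorem 1, this separation between depths does not occur in $L^2$.

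## 3 Proofs

Unless stated otherwise, constants may depend on the fixed parameters and distributions of the problem, but not on $n$ or on the weights. Define $p^*$ by $d/p^*=d/p-s$. We use the standard inequalities

$$\|f\|_{s,p}\le C\|f\|_{0,p}^{1-s}\|f\|_{1,p}^s,\qquad \|f-f_Q\|_{L^{p^*}(Q)}\le C[f]_Q\quad(s>0).\tag{4}$$

Here $f_Q$ is the mean of $f$ on a cube $Q$, and the second constant does not depend on $Q$. On the unit ball we also use the embeddings $W^{s,p}\subset L^{p^*}$ and, for $p\ge2$ and $0<\eta<s$, $W^{s,p}\subset W^{s-\eta,2}$.

### 3.1 Proof of Theorems 1 and 2(i)

The following fact is due to Daubechies et al. [2022]. We include a short proof.

**Lemma 1** *A continuous piecewise affine function $\phi$ on $\mathbb R$ with at most $q^2$ knots is computed by a network with two hidden layers and $O(q)$ neurons.*

*Proof.* Cover the knots by the interiors of at most $q$ disjoint closed intervals $I_j$, each containing at most $q$ knots. Let $t_{jl}$ be the $l$-th knot in $I_j$ and $c_{jl}$ the jump of $\phi'$ there, with $c_{jl}=0$ if there is no such knot.

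Let $P$ consist of the endpoints of the intervals and one point in each gap between them. Let $V$ be the space of continuous piecewise affine functions with knots in $P$. A first layer with $O(q)$ neurons spans $V$.

Define $u_l^\pm\in V$ to equal $\varrho(\pm c_{jl})(t-t_{jl})$ on each $I_j$, to vanish at the gap points, and to be constant beyond the extreme points of $P$. Outside $P$, the function $\sum_l(\varrho(u_l^+)-\varrho(u_l^-))$ has the same slope jumps as $\phi$. The difference lies in $V$, and two further neurons pass it through the second layer. ∎

*Proof of Theorem 1.* Let $T_a$ be the set of $a$-th coordinates of the $x_i$. Choose $v$ such that $x\mapsto v\cdot x$ is injective on $T_1\times\dots\times T_d$. Writing $x^{(a)}$ for the $a$-th coordinate of $x$, put

$$u(x)=\sum_{a=1}^d\operatorname{dist}(x^{(a)},T_a)+\min_i|v\cdot(x-x_i)| .$$

This function vanishes exactly at the $x_i$, and $u(x)\ge|x-x_i|$ near $x_i$. Let $h$ be the piecewise affine function of $v\cdot x$ that interpolates the $y_i$, and set

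$$f=\varrho(h-u/\sigma)-\varrho(-h-u/\sigma).$$

Then $f(x_i)=y_i$ and $|f|\le|h|$. Let $\sigma\to0$ with the data fixed. On $\mathcal D$, the function $f$ is $O(1/\sigma)$-Lipschitz and is supported in balls of radius $O(\sigma)$ about the $x_i$. By (4), $\|f\|_{s,p}=O(\sigma^{d/p-s})\to0$.

The functions $u$ and $h$ are built from $d+2$ univariate functions with at most $2n$ knots each. These can be computed with one hidden layer and $O(n)$ neurons or, by Lemma 1, with two hidden layers and $O(\sqrt n)$ neurons. One more layer computes $f$.

If $sp<1$, take instead a sum of $n$ hat functions of $v\cdot x$, of width $\sigma$ and heights $y_i$. Its norm is $O(\sigma^{1/p-s})$, and Lemma 1 applies directly. ∎

*Proof of Theorem 2(i).* Given $g\in\mathcal F_{L,N}$, apply Theorem 1 to the residuals $Y_i-g(X_i)$ and add the result to $g$. Two neurons per layer carry the correction to depth $L$. This proves (1).

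A network with $N$ hidden neurons has at most $(N+d+1)^2$ parameters, and its values on the sample are locally Lipschitz in them. If $(N+d+1)^2<n$, the attainable label vectors therefore form a null set. Given the inputs, the label vector has a density. ∎

### 3.2 The upper bound for two hidden layers

We prove (3). Fix a small $\eta>0$, with $3\eta<2\gamma-1$ and $d\eta<(d+1)\gamma-2$. Set

$$r=\frac{n^\eta}{N},\qquad M=\lceil n^{-1-3\eta}N^2\rceil,\qquad \lambda=M^{p/(2d-p)},\qquad \sigma=\frac r\lambda .$$

Since $p\le d$, we have $1\le\lambda\le M$ and $1/\sigma\ge n^{-4\eta}\Lambda$.

Choose a deterministic $g\in\mathcal F_{2,N/2}$ with $\|g-f^*\|_{s,p}\le a_2(N/2)+\Lambda^{s-d/p}$. Let $y_i=Y_i-g(X_i)$, and let $H_i$ be the least power of two that is at least $\max(1,|y_i|)$. Assumption 1 gives $\mathbb EH_i^p\le C$. Thus, with probability tending to one,

$$\sum_iH_i^p\le n^{1+\eta}.\tag{5}$$

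In particular, the $H_i$ take $O(\log n)$ values.

**Step 1: grouping the samples.** Let $T=\lceil(d+2)/\eta\rceil$ and $J=dT$. Fix unit vectors $v_1,\dots,v_J$, starting with the coordinate vectors, such that any $d$ of them are linearly independent. Choose $A_0\ge2$ such that $|x|\le A_0$ whenever $|v_a\cdot x|\le2$ for $d$ distinct indices $a$. Put $A=2A_0+2$. Say that $x$ *sees* $i$ if $|v_a\cdot(x-X_i)|\le Ar$ for some $a$.

Split $\{1,\dots,n\}$ into $O(n^{1+\eta}r)$ deterministic blocks of size at most $n^{-\eta}/r$. With probability tending to one,

$$\text{no }x\in\mathcal D\text{ sees more than }T\text{ indices of any one block.}\tag{6}$$

Indeed, after replacing $A$ by $A+1$, it suffices to consider the $O(n^d)$ points of an $r$-net. Each sees a given index with probability at most $Cr$. For one point and one block, the probability of failure is thus at most $Cn^{-\eta(T+1)}$. There are at most $n$ blocks, so a union bound proves (6).

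Call $i$ *crowded* if another sample point lies within distance $Ar$ of $X_i$. The expected number of crowded indices is at most $Cn^2r^d=o(N)$. With probability tending to one there are $o(N)$ of them, and we set them aside.

By (6) and greedy colouring, the rest of each block splits into $T$ sets in which no sample point sees another. Split these sets further according to the value of $H_i$. We obtain $O(n^{1+\eta}r\log n)$ *groups*.

**Step 2: the first layer.** With $O(1/r)=o(N)$ neurons, the first layer spans, on $\mathcal D$, all continuous piecewise affine functions of $v_a\cdot x$ with knots in $r\mathbb Z$, for all $a\le J$. This layer is shared by all groups.

Fix a group $I$. We build a membership test in the manner of a Bloom filter (Bloom [1970]). For each $i\in I$ and $a\le J$, select a cell of the grid $r\mathbb Z$ containing $v_a\cdot X_i$. Let $\pi_a$ equal $0$ at the endpoints of these cells and $1$ at the other grid points, with linear interpolation. Put

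$$\Pi(x)=\sum_{a=1}^J\pi_a(v_a\cdot x).$$

Then $\Pi(X_i)=0$ for $i\in I$, and $|\nabla\Pi|\le J/r$.

Suppose that $x\in\mathcal D$ and $\Pi(x)<1$. For every $a$, some $i(a)\in I$ satisfies $|v_a\cdot(x-X_{i(a)})|\le2r$. By (6), the map $a\mapsto i(a)$ takes at most $T$ values, so it takes one of them at least $d$ times. Hence, on $\mathcal D$,

$$\Pi\ge1\quad\text{outside the balls }\mathcal B_i:=\bar B(X_i,A_0r),\quad i\in I.\tag{7}$$

Fix a continuous piecewise affine $\Psi$, supported in $[-1,1]$, whose range contains $[-1,1]$ and whose moments of order less than $d$ vanish. A rescaled $d$-th finite difference of a hat function has these properties. For $i\in I$, choose $\zeta_i\in[-1,1]$ with $H_i\Psi(\zeta_i)=y_i$.

In each coordinate, the points of $I$ are more than $2(A_0+1)r$ apart. The first layer therefore spans a function $\zeta$, and the components of a map $q$, such that

$$q(x)=x-X_i,\quad\zeta(x)=\zeta_i\quad\text{on }\mathcal B_i,\qquad |q|\le\sqrt d(A_0+1)r,\quad|\zeta|\le1\quad\text{on }\mathcal D.$$

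To construct them, let the $a$-th component of $q$ depend on $x^{(a)}$ only, and let $\zeta$ depend on $x^{(1)}$ only. Prescribe the required values at the grid points within $(A_0+1)r$ of the corresponding coordinate of some $X_i$, $i\in I$, and zero at the other grid points.

**Step 3: the second layer.** Draw $w_1,\dots,w_M$ independently from a fixed smooth density supported in the unit ball. Let $H_I$ be the common value of $H_i$ on $I$, let $A_1=\sqrt d(A_0+1)+2$, and set

$$U_l=\zeta+\frac{w_l\cdot q-A_1r\,\Pi}{\sigma},\qquad f_I=\frac{H_I}{M}\sum_{l=1}^M\Psi(U_l).$$

For $i\in I$ we have $U_l(X_i)=\zeta_i$, so $f_I(X_i)=y_i$. Outside the balls $\mathcal B_i$, $i\in I$, (7) gives $U_l\le1-2\lambda\le-1$, so $f_I=0$ there.

The balls belonging to indices that are not crowded are pairwise disjoint, and each contains only one sample point. Thus $f=\sum_If_I$ fits these residuals and vanishes at the crowded points. Its second layer has $O(Mn^{1+\eta}r\log n)=o(N)$ neurons.

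**Step 4: the norm.** Expectations now refer to the $w_l$ only. Fix a point $x\in\mathcal B_i\cap\mathcal D$, $x\ne X_i$, at which $\Pi$ is differentiable. Let $R=|x-X_i|/\sigma$ and $t=1+R$. Almost surely, $\Psi(U_l(x))$ and each component of $\sigma\nabla(\Psi\circ U_l)(x)$ have the form

$$V_l=\Phi(c+R\,w_l\cdot e)\,\ell(w_l).$$

Here $\Phi\in\{\Psi,\Psi'\}$, the number $c$ and the unit vector $e$ do not depend on $w_l$, and $\ell$ is affine with bounded coefficients. Consequently $|V_l|\le C$ and $\mathbb P(V_l\ne0)\le C/t$.

Integrating first in the directions orthogonal to $e$ gives

$$\mathbb EV_l=\frac1R\int_{-1}^1\Phi(v)\,G\Big(\frac{v-c}{R}\Big)\,dv,$$

where $G$ has uniformly bounded derivatives up to order $d$. The moments of $\Phi$ of order less than $d$ vanish. Taylor's formula for $R\ge1$, and boundedness for $R<1$, yield $|\mathbb EV_l|\le Ct^{-d-1}$. By Rosenthal's inequality,

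$$\mathbb E\Big|\frac1M\sum_lV_l\Big|^p\le C\big(t^{-(d+1)p}+(Mt)^{-p/2}+M^{1-p}t^{-1}\big).$$

Since $p\ge2$ and $t\le C\lambda\le CM$, the third term is at most a constant times the second. The integral of the right side over $\mathcal B_i$ is therefore at most

$$C\sigma^d\big(1+M^{-p/2}\lambda^{d-p/2}\big)=2C\sigma^d .$$

By (5), some choice of the $w_l$ satisfies $\|f\|_{L^p}^p+\sigma^p\|\nabla f\|_{L^p}^p\le C\sigma^dn^{1+\eta}$. By (4),

$$\|f\|_{s,p}\le Cn^{(1+\eta)/p}\sigma^{d/p-s}\le Cn^{1/p+3d\eta}\Lambda^{s-d/p}.$$

Finally, Theorem 1 fits the crowded residuals with two hidden layers, $o(N)$ neurons and arbitrarily small norm, without changing the values at the other sample points. Adding $g$ and taking $3d\eta<\delta$ proves (3). ∎

### 3.3 A pointwise bound for one hidden layer

Near a typical sample point, a network with two hidden layers coincides with a network with one. Since $2\varrho(t)=t+|t|$, the latter can be written as

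$$f(x)=\ell(x)+\sum_{j=1}^mc_j|w_j\cdot x-b_j|,\qquad |w_j|=1,\quad \ell\text{ affine},\quad m\ge1.\tag{8}$$

We call the hyperplanes $\{w_j\cdot x=b_j\}$ its *kinks*, and we write $B_R=B(0,R)$. The aim of this section is to show that the height of a spike at $0$ is governed by the number of kinks passing very close to $0$. The difficulty is that the $c_j$ may be arbitrarily large and may cancel. The next two lemmas deal with this.

The first follows from a pointwise inequality for exponential sums of Borwein and Erdélyi [2000]; see also Erdélyi et al. [2020]. We recall the known averaging argument.

**Lemma 2** *If $v$ is a linear combination of at most $m$ functions $\tau\mapsto e^{i\alpha\tau}$, $\alpha\in\mathbb R$, then for every $T>0$,*

$$\int_{|\tau|\le T}|v|^2\le\int_{T\le|\tau|\le5mT}|v|^2 .$$

*Proof.* Let $R=2mT$, and let $(v_l)$ be an orthonormal basis of the span of these exponentials in $L^2(-R,R)$. Some $\tau_0\in[-R,R]$ satisfies $\sum_l|v_l(\tau_0)|^2\le m/(2R)=1/(4T)$. The span is translation invariant, so the Cauchy–Schwarz inequality gives, for every $\tau$,

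$$|v(\tau)|^2\le\frac1{4T}\int_{\tau-2R}^{\tau+2R}|v|^2 .$$

Integrating, we get $\int_{|\tau|\le T}|v|^2\le\frac12\int_{|\tau|\le5mT}|v|^2$, which is the claim. ∎

Put $K=d+4$, $r_0=1/(32\sqrt d)$ and

$$\|g\|_*=\max_{|\alpha|\le K}\ \sup_{x\in\mathbb R^d}(1+|x|)^{K+d+2}|\partial^\alpha g(x)| .$$

**Lemma 3** *Let $d\ge2$ and let $f$ be as in (8). There is a function $F$ of the same form, with the same $(w_j,b_j)$, such that $F=f$ on $B_{r_0}$ and, for every smooth $g$ with $\|g\|_*<\infty$,*

$$\Big|\int_{\mathbb R^d}Fg\Big|\le C(d)\,m^K\,\|f\|_{L^2(B_1)}\,\|g\|_* .\tag{9}$$

*Proof.* We first show that

$$\Big|\sum_jc_j\varphi(w_j,b_j)\Big|\le Cm^K\|f\|_{L^2(B_1)}\|\varphi\|_{C^K}\tag{10}$$

for every even $\varphi\in C^K(\mathbb S^{d-1}\times\mathbb R)$ supported in $\{|b|\le2r_0\}$. By an even partition of unity and a permutation of coordinates, we may assume that $|w^{(1)}|\ge1/(2\sqrt d)$ on the support of $\varphi$. Write $x=(t,z)\in\mathbb R\times\mathbb R^{d-1}$.

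Let $\beta_0=c/m$, with $c=c(d)$ small. There are $|z_0|\le r_0$ and $t_\pm\in\pm[1/4,1/2]$ such that both points $(t_\pm,z_0)$ are at distance more than $2\beta_0$ from every kink. Indeed, a uniform random choice fails with probability at most $Cm\beta_0<1$.

Let $S$ index the kinks that separate these two points. If $\varphi(w_j,b_j)\ne0$, kink $j$ meets the line $z=z_0$ at a point with $|t|\le6\sqrt d\,r_0<1/4$. Hence $j\in S$. For $j\in S$, write the kink as $t=\alpha_j+\beta_j\cdot(z-z_0)$, and set

$$\mu=\sum_{j\in S}2c_j|w_j^{(1)}|\,\delta_{(\alpha_j,\beta_j)},\qquad \hat\mu(\tau,y)=\int e^{-i(\tau\alpha+y\cdot\beta)}\,d\mu(\alpha,\beta).$$

Take a smooth function $\chi(t)$ equal to $1$ on $[t_-,t_+]$, supported within $\beta_0$ of this interval, and satisfying $|\chi^{(l)}|\le Cm^l$ for $l\le2$. If $|z-z_0|\le\beta_0$, the kinks meeting $\operatorname{supp}\chi\times\{z\}$ are exactly those in $S$, and they meet it where $\chi=1$. Two integrations by parts give

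$$\hat\mu\big(\tau,\tau(z-z_0)\big)=\int f(t,z)\,\partial_t^2\big(\chi(t)e^{-i\tau t}\big)\,dt .$$

Apply the Cauchy–Schwarz inequality and integrate in $z$. This yields

$$\int_{|y|\le\beta_0|\tau|}|\hat\mu(\tau,y)|^2\,dy\le C|\tau|^{d-1}(m+|\tau|)^4\|f\|_{L^2(B_1)}^2 .\tag{11}$$

This controls $\hat\mu$ on a thin cone. To leave the cone, let $R\ge1$ and $T=R/\beta_0$. For each $|y|\le R$, apply Lemma 2 to $\hat\mu(\cdot,y)$. The points $(\tau,y)$ with $|\tau|\ge T$ lie in the cone. Integrating in $y$ and using (11), we obtain

$$\int_{B_R}|\hat\mu|^2\le C(mT)^{d+4}\|f\|_{L^2(B_1)}^2\le C(m^2R)^K\|f\|_{L^2(B_1)}^2 .$$

Summing over dyadic $R$ gives $\|\mu\|_{H^{-K}(\mathbb R^d)}\le Cm^K\|f\|_{L^2(B_1)}$. The sum in (10) is the integral of $\varphi/(2|w^{(1)}|)$ against $\mu$. In the coordinates $(\alpha,\beta)$, this function is supported in a fixed bounded set and has $C^K$ norm at most $C\|\varphi\|_{C^K}$. This proves (10).

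Now take a smooth even function $\Theta$, equal to $1$ on $[-r_0,r_0]$ and supported in $[-2r_0,2r_0]$. Put

$$F_0(x)=\sum_jc_j\Theta(b_j)|w_j\cdot x-b_j| .$$

We apply (10) to $\varphi(w,b)=\Theta(b)\int|w\cdot x-b|\,g(x)\,dx$. To bound its derivatives, substitute $x=O_w(x'+be_1)$, where $O_w$ is a locally smooth choice of rotation sending the first coordinate vector $e_1$ to $w$. All derivatives of the integral then fall on $g$, and $\|\varphi\|_{C^K}\le C\|g\|_*$. Thus $F_0$ satisfies (9).

On $B_{r_0}$, the difference $f-F_0$ equals an affine function $\ell_0$. Testing it against $d+1$ fixed smooth functions supported in that ball bounds the coefficients of $\ell_0$ by $Cm^K\|f\|_{L^2(B_1)}$. Take $F=F_0+\ell_0$. ∎

**Lemma 4** *Let $2\le p\le d$, $1/2<s\le1$, $sp<d$ and $0<\eta<(s-1/2)/d$. Let $f$ be as in (8), and let $\lambda\ge1$. If at most $\lambda^{2d/p-1}$ kinks meet the open ball $B_{1/\lambda}$, then*

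$$|f(0)|\le C(d,s,p,\eta)\,(m\lambda)^{d\eta}\,\lambda^{d/p-s}\,\|f\|_{W^{s,p}(B_1)} .$$

*Proof.* Normalise $\|f\|_{W^{s,p}(B_1)}=1$. Put $M=\lambda^{2d/p-1}$ and $\lambda_0=\lambda m^\eta/r_0$. Fix an integer $J\ge K+d+2$ with $\eta J\ge K/\eta+d+K+1$.

Take a real $\phi\in C_c^\infty(B_1)$ with $\hat\phi(\xi)=1+O(|\xi|^{J+1})$ at the origin. Write $\phi_\kappa=\kappa^d\phi(\kappa\,\cdot)$ and $\psi_\kappa=\phi_{2\kappa}-\phi_\kappa$. Since $f$ is continuous,

$$f(0)=\int f\phi_{\lambda_0}+\sum_{\kappa=2^l\lambda_0,\ l\ge0}\int f\psi_\kappa .\tag{12}$$

By the embedding into $L^{p^*}$, the first term is at most $C\lambda_0^{d/p-s}\le Cm^{d\eta}\lambda^{d/p-s}$ in absolute value.

Fix $\kappa$ in the sum. We replace $\psi_\kappa$ by a smaller test function that acts in the same way on every neuron. Choose a smooth even function $\omega:\mathbb S^{d-1}\to[0,1]$ with three properties:

- it equals $1$ at the normals of the kinks meeting $B_{1/\lambda}$;
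- its support has measure at most $CM\kappa^{(\eta-1)(d-1)}$;
- its derivatives of order $l$ are bounded by $C_l\kappa^{(1-\eta)l}$.

Such a function is obtained by mollifying the indicator of the union of the caps of radius $\kappa^{\eta-1}$ about these normals. Define $h$ by

$$\hat h(\xi)=\omega(\xi/|\xi|)\,\hat\psi_1(\xi/\kappa).$$

A derivative of order $l$ of the first factor is $O(\kappa^{-\eta l}|\xi/\kappa|^{-l})$. The Schwartz function $\hat\psi_1$ vanishes to order $J+1$ at the origin. By Leibniz's rule, every derivative of order $J$ of $\xi^\alpha\hat h$ thus has $L^1$ norm $O(\kappa^{d+|\alpha|-\eta J})$. Hence

$$|x|^J|\partial^\alpha h(x)|\le C\kappa^{d+K-\eta J},\qquad|\alpha|\le K.\tag{13}$$

For a unit vector $w$, we have $\hat h(\tau w)=\omega(w)\hat\psi_\kappa(\tau w)$ for all $\tau\in\mathbb R$. By the Fourier slice theorem,

$$\int U(w\cdot x)\,h(x)\,dx=\omega(w)\int U(w\cdot x)\,\psi_\kappa(x)\,dx$$

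for every continuous $U$ of at most linear growth. In particular, $h$ annihilates affine functions, as $\psi_\kappa$ does. For each neuron, either $\omega(w_j)=1$ or the neuron is affine on $B_{1/\lambda}\supset\operatorname{supp}\psi_\kappa$. In both cases it has the same integral against $h$ as against $\psi_\kappa$.

Let $F$ be given by Lemma 3, and fix $\chi\in C_c^\infty(B_{r_0})$ equal to $1$ near the origin. Since $1/\kappa\le r_0$,

$$\int f\psi_\kappa=\int F\psi_\kappa=\int Fh=\int\chi f\,h+\int F\,(1-\chi)h .$$

By (9) and (13), the last integral is at most $Cm^K\kappa^{d+K-\eta J}$ in absolute value. This is at most $C/\kappa$, because $m\le\kappa^{1/\eta}$. For the other integral, Plancherel's theorem and the bound on the support of $\omega$ give

$$\Big|\int\chi f\,h\Big|\le\|\chi f\|_{H^{s-\eta}}\|h\|_{H^{\eta-s}}\le C\big(M\kappa^{(\eta-1)(d-1)+d}\big)^{1/2}\kappa^{\eta-s}\le C\sqrt M\,\kappa^{1/2-s+d\eta}.$$

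The last exponent lies in $(-1,0)$. The sum in (12) is therefore bounded by $C\sqrt M\,\lambda^{1/2-s+d\eta}=C\lambda^{d/p-s+d\eta}$. ∎

### 3.4 The lower bound for two hidden layers

We prove (2). The inequality $e_2(N)\ge a_2(N)$ holds by definition.

**Step 1: removing $f^*$.** Let $(\varepsilon_i')$ be an independent copy of the noise, and put $Z_i=\varepsilon_i-\varepsilon_i'$. Let $R=n^{1/p-\delta}\bar\Lambda^{s-d/p}$. Let $E$ be the event $\{e_2(N)<R\}$, and let $E'$ be the same event for the labels $f^*(X_i)+\varepsilon_i'$.

Given the inputs, these events are independent and equally likely. Jensen's inequality gives $\mathbb P(E\cap E')\ge\mathbb P(E)^2$. On $E\cap E'$, the difference of two interpolants is a function

$$f\in\mathcal F_{2,2N}\quad\text{with}\quad f(X_i)=Z_i\ \text{ for all }i,\tag{14}$$

and $\|f\|_{s,p}<2R$. It thus suffices to show that, with probability tending to one, every $f$ satisfying (14) has norm at least $2R$.

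Fix $\eta$ as in Lemma 4, and set

$$\lambda_*=\bar\Lambda/N,\qquad\lambda=n^\eta\lambda_*,\qquad r=n^{-\eta}/N,\qquad\sigma=r/\lambda=n^{-2\eta}/\bar\Lambda .$$

By the definition of $\bar\Lambda$,

$$N^2\sigma\le N/\lambda_*\le\lambda_*^{2d/p-1},\qquad N^2/n\le\lambda_*^{2d/p-1}.\tag{15}$$

**Step 2: counting kinks near the sample.** We use the relative Vapnik–Chervonenkis inequality (Boucheron et al. [2005], Theorem 5.1) in the following form. If a class of sets has at most $\mathcal S$ traces on any $2n$ points, then, with probability at least $1-1/n$, every set $\mathcal A$ of the class satisfies

$$\#\{i:X_i\in\mathcal A\}\le2n\,\mathbb P(X_1\in\mathcal A)+C\log(n\mathcal S).\tag{16}$$

First apply (16) to the $r$-neighbourhoods of hyperplanes. Each then contains at most $C(nr+\log n)$ sample points.

Next apply it to the sets

$$\mathcal A_u=\{x\in\mathcal D:|u(x)|<\sigma|\nabla u(x)|\},\qquad u\in\mathcal F_{1,2N},$$

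where the gradient is computed with the convention $\varrho'(0)=0$. At a point of $\mathcal A_u$, some coordinate $a$ satisfies $|u|<\sqrt d\,\sigma|\partial_au|$. Along a line in that direction, $u$ has at most $2N+1$ affine pieces. On each piece, the inequality holds on a set of length at most $2\sqrt d\,\sigma$. Hence $\mathcal A_u$ has volume at most $CN\sigma$.

To count traces, recall that $q$ polynomials of bounded degree in $k\le q$ variables have at most $(Cq)^k$ sign patterns (Warren [1968]). On $2n$ points, the neurons of $u$ therefore have at most $n^{CN}$ activation patterns. For each pattern, membership in $\mathcal A_u$ is decided by the signs of $2n$ polynomials of degree at most four in $O(N)$ parameters. Thus $\log\mathcal S\le CN\log n$, and with probability tending to one,

$$\#\{i:X_i\in\mathcal A_u\}\le CN(n\sigma+\log n)\quad\text{for all }u\in\mathcal F_{1,2N}.\tag{17}$$

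Partition $\mathcal D$ into $\lceil n^{1/d}\rceil^d$ equal cubes. Let $f$ satisfy (14), and let $u_j$ be the inputs of its second-layer neurons. Call $i$ *good* if

- the ball $B(X_i,r)$ meets no first-layer kink and no face of a cube;
- the point $X_i$ belongs to at most $\lambda^{2d/p-1}$ of the sets $\mathcal A_{u_j}$.

The first condition involves $O(N+n^{1/d})=O(N)$ hyperplanes. It fails for at most $CN(nr+\log n)=o(n)$ indices. By (15) and (17), the number of pairs $(i,j)$ with $X_i\in\mathcal A_{u_j}$ is at most

$$CN^2(n\sigma+\log n)\le Cn^{1-\eta}(\log n)\,\lambda^{2d/p-1},$$

where we used $2d/p-1\ge1$. So the second condition also fails for only $o(n)$ indices. Both bounds are uniform in $f$.

**Step 3: the cost of a good point.** Let $i$ be good, and let $Q$ be the cube containing $X_i$. Every $u_j$ is affine on $B(X_i,r)$. Hence $\tilde f=f(X_i+r\,\cdot)-f_Q$ has the form (8) on $B_1$, with $m\le2N$. A kink of $\tilde f$ meets $B_{1/\lambda}$ exactly when $X_i$ belongs to the corresponding set $\mathcal A_{u_j}$, so Lemma 4 applies.

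By scaling, Hölder's inequality and (4),

$$\|\tilde f\|_{W^{s,p}(B_1)}\le Cr^{-d/p^*}\|f-f_Q\|_{L^{p^*}(Q)}+Cr^{s-d/p}[f]_Q\le Cr^{s-d/p}[f]_Q .$$

Since $N\lambda\le n^3$, Lemma 4 gives

$$|f(X_i)-f_Q|\le Cn^{3d\eta}\sigma^{s-d/p}[f]_Q\le Cn^{4d\eta}\,\bar\Lambda^{d/p-s}[f]_Q .\tag{18}$$

**Step 4: summing over the cubes.** Choose $c_0>0$ with $\mathbb P(|Z_1-Z_2|\ge c_0)>0$. Call a cube *active* if it contains two sample points $X_i,X_j$ with $|Z_i-Z_j|\ge c_0$.

There are $O(n)$ cubes, each of probability at most $C/n$, and these probabilities sum to one. At least $cn$ cubes therefore have probability at least $c/n$. Each of these is active with probability bounded away from zero. Changing one pair $(X_i,Z_i)$ changes the number of active cubes by at most two. By the bounded differences inequality, at least $c'n$ cubes are active with probability tending to one.

By Step 2, at least $c'n/2$ active cubes contain only good points, whichever $f$ is chosen. In such a cube, (18) applied to the two points gives $[f]_Q\ge cn^{-4d\eta}\bar\Lambda^{s-d/p}$. Since $\sum_Q[f]_Q^p\le[f]_{\mathcal D}^p$,

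$$\|f\|_{s,p}\ge c\,n^{1/p-4d\eta}\,\bar\Lambda^{s-d/p}.$$

If $4d\eta<\delta$, this exceeds $2R$ for large $n$, and (2) follows.

Finally, $\Lambda\ge N^{1+p/(2d)}$ is equivalent to $N^{2d+p}\ge n^{2d}$. This completes the proof of Theorem 2. ∎

### 3.5 Proof of Corollary 1

Polynomials are dense in $W^{s,p}(\mathcal D)$. Each is a finite sum of univariate polynomials of linear forms, and these can be approximated in $W^{1,\infty}$ by piecewise affine functions of the same linear forms. Hence $a_L(N)\to0$ as $N\to\infty$, for each fixed $L$. Theorem 2(i) now gives $\gamma_L=1/2$ for $L\ge3$, and $1/2\le\gamma_2\le1$.

Up to the factors $n^{\pm\delta}$, the noise terms in (3) and (2) are $(n/\Lambda^\theta)^{1/p}$ and $(n/\bar\Lambda^\theta)^{1/p}$. The first is a negative power of $n$ exactly when $\gamma>\gamma^*$. If $d=2$, then $\theta<1$ and $\gamma^*>2/3$, so the restriction in (3) is met. Therefore $\gamma_2\le\max\{1/2,\gamma^*\}$. Moreover, $\gamma^*\le1/2$ exactly when $\theta\ge2$.

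The second term is a positive power of $n$ exactly when

$$\gamma<\min\Big\{\gamma^*,\ \frac{2d}{(2d+p)\theta}\Big\}.$$

This minimum equals its first entry when $\theta\le1$ and its second when $\theta\ge1$. The stated lower bounds follow from (2) and the monotonicity of $e_2$ in $N$. ∎

## 4 Perspectives

For two hidden layers, our bounds do not match when $N<n^{2d/(2d+p)}$, and the consistency exponent remains undetermined for $1<d-sp<2$. The lower bound allows every kink that passes near a sample point to contribute to its spike, whereas the construction uses only the kinks placed there on purpose. It would also be interesting to treat two hidden layers for inputs of low intrinsic dimension. Finally, our upper bounds show that good minimisers exist, and they leave open which minimisers a training algorithm selects. The lower bounds apply to every algorithm that returns an interpolating network of the given size.
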